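# vFW: A Frank-Wolfe style algorithm governed by degrees of freedom under Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe methods are used when the solution is expected to be sparse. Their fast rates, however, also depend on a strict complementarity gap, a quadratic growth constant, or a condition number of the constraint set. We show that none of these is needed for least squares with Gaussian noise and a feasible ground truth.

Our algorithm, vFW, combines the ordinary linear optimization oracle with a direction search that rewards volume. For every compact convex set, design and positive noise level, it certifies accuracy $\epsilon$ in $\mathcal O((1+\mathrm{df})\log(2D^2/\epsilon))$ expected oracle calls. Here $\mathrm{df}$ is the number of degrees of freedom of the estimator, and $D$ bounds the diameter of the set of fitted values. On a polytope, $1+\mathrm{df}$ is exactly the expected number of vertices in the sparsest solution.

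On every polytope with $N$ vertices, and for $\epsilon$ below the noise variance, this count is optimal up to a factor $\mathcal O(\log N\log(2D^2/\epsilon))$ among methods that output convex combinations of oracle answers. The upper bound follows from a deterministic guarantee for all smooth convex objectives. Our bounds count oracle calls and searches, not arithmetic operations.

## 1 Introduction

This paper concerns the problem

$$\text{minimize}\quad f(x):=g(\mathcal Ax)+\langle c,x\rangle\qquad\text{subject to}\quad x\in\Omega. \tag{1}$$

Here $\Omega$ is a compact convex set in a Euclidean space $\mathbf E$, the map $\mathcal A:\mathbf E\to\mathbb R^n$ is linear, and $g$ is convex with $L$-Lipschitz gradient. The number $D>0$ bounds the diameter of $\mathcal A\Omega$. We write $f_\star$ for the optimal value. The solution need not be unique.

**Applications.** The leading example is regression under a convex constraint:

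$$\text{minimize}\quad \tfrac12\|\mathcal Ax-b\|^2\quad\text{subject to}\quad x\in\Omega,\qquad b=\mathcal Ax^\natural+\sigma z. \tag{2}$$

In (2) we always assume that $x^\natural\in\Omega$, that $\sigma>0$, and that $z$ is standard Gaussian. Suitable choices of $\Omega$ give the constrained Lasso, the group Lasso, convex aggregation and low rank regression.

**Frank-Wolfe and $k$FW.** The Frank-Wolfe method (FW) [FW56] accesses $\Omega$ through a *linear optimization oracle* (LOO), which returns a minimizer of $\langle y,v\rangle$ over $v\in\Omega$. It needs $\mathcal O(LD^2/\epsilon)$ calls [Jag13].

Ding, Fan and Udell [DFU20] proposed $k$FW to exploit sparse solutions. It replaces the LOO by an oracle for the $k$ best vertices, and the line search by a search over their convex hull together with the current iterate. On a polytope, $k$FW terminates within $1+4L_f^3D_\Omega^4/(\gamma\delta^2)$ iterations if $k$ is at least the number of vertices of the optimal face. Here $L_f$ and $D_\Omega$ are the smoothness constant and diameter in $\mathbf E$, $\gamma$ is the quadratic growth constant, and $\delta$ is the strict complementarity gap.

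**What sparsity leaves unexplained.** The quantities $\gamma$ and $\delta$ can be arbitrarily small for a very sparse solution. Two nearly equal columns in a Lasso design suffice. The authors of [DFU20] also observe far fewer iterations than their bound predicts.

They motivate strict complementarity as a condition that keeps the solution sparse under perturbations. This suggests a question:

> *If the solution stays sparse under perturbations, is that enough for fast convergence?*

**Our key insight: many useful atoms imply many degrees of freedom.** We add a concave measure of volume to the direction search. It assigns a score to each stored point, or *atom*, and atoms with low scores are deleted. The cost of one more digit of accuracy is controlled by the total score of nearly optimal convex combinations.

If that score is large, the weights can be varied to follow a Gaussian perturbation in many directions at once. The problem must then have many degrees of freedom. This argument never identifies the optimal face, so no gap appears.

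**Computational efficiency of vFW.** The resulting algorithm, volumetric FW (vFW), is deterministic. Its only parameters are $L$, $D$ and $\epsilon$.

- *Per iteration cost.* An iteration solves one convex problem in the weights of the stored atoms and makes at most one LOO call.
- *Every instance of (1).* The number of calls is bounded by a sum, over dyadic noise levels, of the degrees of freedom of perturbed versions of the instance. It is always $\mathcal O(LD^2/\epsilon)$ (Theorem 4).
- *Model (2).* The cost is $\mathcal O(1+\mathrm{df})$ expected calls per digit, with an exponential tail (Theorem 6). For the Lasso with an arbitrary design, this is $\mathcal O(1+\mathbb E\|\hat x\|_0)$, where $\hat x$ is the solution.
- *Optimality.* In model (2), for methods that output convex combinations of oracle answers, the dependence on $\mathrm{df}$ is nearly optimal on every polytope when $\epsilon\le\sigma^2$ (Theorem 7). Its product with $\log(1/\epsilon)$ is nearly optimal in the worst case (Theorem 8).

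| Algorithm | Oracle | Set | Extra conditions | Cost governed by |
|---|---|---|---|---|
| FW [Jag13] | LOO | any | none | $LD^2/\epsilon$ |
| Away-step FW [LJJ15] | LOO | polytope | strongly convex $g$ | curvature, pyramidal width |
| $k$FW [DFU20] | $k$ best vertices | polytope | $\gamma,\delta>0$, $k$ large enough | $L_f^3D_\Omega^4/(\gamma\delta^2)$ |
| vFW | LOO | any | model (2) | $1+\mathrm{df}$ per digit, in expectation |
| vFW | LOO | polytope | model (2) | expected sparsity per digit |

*Table 1: Quantities that control the number of oracle calls.*

**Paper organization.** Section 2 describes the algorithm. Section 3 gives the upper and lower bounds, and Section 4 discusses related work. The appendices prove the lemmas and Theorem 8.

**Notation.** Norms are Euclidean unless marked otherwise, and $\|a\|_H^2=a^\top Ha$. The probability simplex in $\mathbb R^m$ is $\Delta^m$, and $\Pi_C$ is the projection onto $C$. The vectors $z,z'\in\mathbb R^n$ are independent standard Gaussians.

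## 2 A stronger direction search

### 2.1 The volume of a mixture

A *mixture* is a list $v_1,\dots,v_m\in\Omega$ with weights $w\in\Delta^m$. Its mean is $x_w=\sum_iw_iv_i$. Fix a scale $\mu>0$ and set

$$a(v)=\big(1,\sqrt{L/\mu}\,\mathcal Av\big)\in\mathbb R^{n+1},\qquad a_i=a(v_i),\qquad J=\mathrm{diag}(0,I_n).$$

For any nonzero $w\ge0$, define

$$G_\mu(w)=\min_{H\succ0}\Big\{\sum_iw_i\|a_i\|_H+\tfrac12\mathrm{tr}(JH)-\tfrac12\log\det H\Big\}-1-\tfrac n2. \tag{3}$$

This is a minimum of affine functions of $w$, so it is concave. By Lemma 9, the minimizer $H$ is unique and satisfies

$$H^{-1}=J+\sum_i\frac{w_i}{\nu_i}a_ia_i^\top,\qquad \nu_i:=\|a_i\|_H=\frac{\partial G_\mu}{\partial w_i}. \tag{4}$$

The *score* of atom $i$ is $p_i=w_i\nu_i$, and the *total score* is $\rho=\sum_ip_i$. The scores are a ridge version of $\ell_1$ Lewis weights [CP15]. A mixture is *trimmed* if every score is at least $1/20$. A trimmed mixture has $m\le20\rho$.

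### 2.2 The search and the algorithm

The *volumetric direction search* (vDS) approximately minimizes the convex function

$$\Psi_\mu(w)=f(x_w)/\mu-G_\mu(w)$$

over $\Delta^m$. Define the reduced cost of a point $v\in\Omega$ by

$$R(v)=\langle\nabla f(x_w),v-x_w\rangle/\mu-\|a(v)\|_H+\rho .$$

Then $R(v_i)=\partial_i\Psi_\mu(w)-\langle\nabla\Psi_\mu(w),w\rangle$.

We call $w$ *centered* if $R(v_i)\ge-\theta$ for all $i$, where $\theta=1/300$. Exact minimizers are centered. By convexity, a centered $w$ minimizes $\Psi_\mu$ to within $\theta$. The search may return any centered $w$.

**Algorithm 1 (vFW).**

*Input:* $x_0\in\Omega$, $L$, $D$, and $\epsilon\in(0,LD^2]$.

Set $\ell=\lceil\log_2(2LD^2/\epsilon)\rceil$. Start the list with the single atom $\mathrm{LOO}(\nabla f(x_0))$. For $j=0,\dots,\ell$, run the following stage with $\mu=\mu_j:=4^{-j}LD^2$.

1. **vDS.** Find centered weights $w$ for the current list.
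2. **Deletion.** If some $p_i<1/20$, delete one such atom and return to step 1.
3. **LOO.** Compute $v=\mathrm{LOO}(\nabla f(x_w))$ and the gap $\Gamma=\langle\nabla f(x_w),x_w-v\rangle$.
4. **Insertion.** If $\Gamma>\mu\rho$, append $v$ and return to step 1. Otherwise end the stage.

*Output:* $x_w$.

*Remark (Solving vDS).* As in [CP15], the $\nu_i$ can be computed by iterating (4). If every $\nu_i$ is correct within a factor $t\ge1$, then so is $H$ in the semidefinite order, and the next values are correct within $\sqrt t$. The computation depends only on the Gram matrix of the $\mathcal Av_i$. For least squares, each LOO call therefore comes with just one application of $\mathcal A$ and one of its adjoint.

## 3 Theoretical guarantees

### 3.1 Analytical quantities

For $y\in\mathbb R^n$, let

$$f_y(x)=f(x)-\langle y,\mathcal Ax\rangle,\qquad V(y)=-\min_{x\in\Omega}f_y(x).$$

Each $f_y$ has the form (1) with the same $L$ and $D$. The function $V$ is convex and Lipschitz. Where it is differentiable, $u(y):=\nabla V(y)$ equals $\mathcal Ax$ for every minimizer $x$ of $f_y$.

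Up to an additive constant, the objective in (2) is $f_{\sigma z}$ with $g(\cdot)=\frac12\|\cdot-\mathcal Ax^\natural\|^2$, $c=0$ and $L=1$.

**Definition 1 (Sparsity).** For a polytope $\Omega$, let $r(y)$ be the least number of vertices whose convex hull contains a minimizer of $f_y$.

By Carathéodory's theorem, $r(y)$ is at most one plus the dimension of any face containing a minimizer. In particular, it is at most the sparsity measure of [DFU20].

**Definition 2 (Degrees of freedom).** For $\tau,s>0$, let

$$\mathrm{df}(\tau)=\frac L\tau\,\mathbb E\langle z,u(\tau z)\rangle,\qquad \overline{\mathrm{df}}(s)=\frac1{s^2}\int_0^{s^2}\mathrm{df}(\sqrt t)\,dt .$$

In model (2), $\mathrm{df}(\sigma)=\sigma^{-2}\sum_i\mathrm{Cov}(b_i,(\mathcal A\hat x)_i)$, which is the usual statistical definition. Since $\frac d{d\tau}\mathbb EV(\tau z)=\tau\,\mathrm{df}(\tau)/L$, we have

$$\overline{\mathrm{df}}(s)=\frac{2L}{s^2}\big(\mathbb EV(sz)-V(0)\big)\ge0. \tag{5}$$

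The next lemma is standard [Ste81, MW00, Kat09]. Appendix B includes a proof.

**Lemma 3.** *If $g$ is $\alpha$-strongly convex, then $\mathrm{df}(\tau)=L\,\mathbb E\,\mathrm{div}\,u(\tau z)$. If $\Omega$ is also a polytope, then*

$$\mathrm{df}(\tau)\le\frac L\alpha\big(\mathbb E\,r(\tau z)-1\big),$$

*with equality in model (2), where $\alpha=L=1$.*

### 3.2 Guarantees for vFW

Let $T$ be the number of LOO calls made by Algorithm 1. The first theorem concerns a fixed instance. Noise appears only in the bound.

**Theorem 4.** *For any instance of (1), put*

$$k_j=\min\big\{2+25\,\overline{\mathrm{df}}(s_j),\ 1+2^j\big\},\qquad s_j=10\cdot2^{-j}LD .$$

*Then vFW returns a point with $f(x_w)-f_\star\le\Gamma\le\epsilon$, and*

$$T\le800\sum_{j=0}^{\ell}k_j .$$

*The same bound holds for the number of searches. The output is a convex combination of at most $40k_\ell$ oracle answers. In particular, $T=\mathcal O(LD^2/\epsilon)$.*

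*Proof.* For a mixture with $m$ atoms, write $h=f(x_w)-f_\star\ge0$ and

$$\Phi_j=h/\mu_j-G_{\mu_j}(w)+m/30 .$$

Appendix A proves three facts. In each, scores are taken at scale $\mu_j$.

- (a) $0\le G_{\mu_j}(w)-G_{\mu_{j-1}}(w)\le\rho$ (Lemma 10).
- (b) An insertion or deletion, followed by a search, lowers $\Phi_j$ by at least $1/100$ (Lemma 11).
- (c) Every trimmed mixture satisfies $\rho\le k_j+h/(2\mu_j)$ (Lemmas 10 and 12).

We first bound the potential from below. Let $\Phi_j^\star$ be the infimum of $\Phi_j$ over all mixtures. Lemma 10 gives $\Phi_0^\star\ge-1/2$.

Let $j\ge1$ and take any mixture. Optimize its weights, then delete and search until it is trimmed. This process ends, because a single atom has score $\rho\ge1$. By (b), it does not increase $\Phi_j$. For the resulting mixture, (a) and (c) give

$$\Phi_{j-1}\le\Phi_j-\frac{3h}{4\mu_j}+\rho\le\Phi_j+k_j .$$

Hence $\Phi_j^\star\ge\Phi_{j-1}^\star-k_j$, and

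$$\Phi_j^\star\ge-\tfrac12-\sum_{i=1}^jk_i. \tag{6}$$

Together with (b), this shows that every stage ends.

At the end of stage $j$, the mixture is trimmed and $h\le\Gamma\le\mu_j\rho$. By (c), $\rho\le2k_j$, so $m\le40k_j$. By (a), passing to $\mu_{j+1}$ and searching raises the potential by at most $3h/\mu_j+\theta\le6k_j+\theta$.

The first atom $v$ satisfies

$$f(v)\le f(x_0)+\langle\nabla f(x_0),v-x_0\rangle+LD^2/2\le f_\star+LD^2/2 .$$

So the initial potential is at most $1/2+1/30$. Let $E$ be the total number of insertions and deletions. Since $k_j\ge2$ and $\ell\ge1$, (b) and (6) yield

$$\frac E{100}\le1+\frac1{30}+\ell\theta+7\sum_{j=0}^\ell k_j\le7.5\sum_{j=0}^\ell k_j .$$

There are at most $E+\ell+2$ oracle calls, and at most as many searches. Finally, Lemma 10 bounds the last gap by $\mu_\ell(1+2^\ell)\le2^{1-\ell}LD^2\le\epsilon$. ∎

When the data already contain Gaussian noise, the perturbations in Theorem 4 merge with it.

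**Theorem 5.** *Run vFW on $f_{\sigma z}$, where $\sigma\ge0$. Then*

$$\mathbb ET\le800(\ell+1)\Big(2+25\sup_{\tau>\sigma}\mathrm{df}(\tau)\Big).$$

*If $\Omega$ is a polytope and $g$ is $\alpha$-strongly convex, this is*

$$\mathcal O\Big(\frac L\alpha\,\sup_{\tau>\sigma}\mathbb E\,r(\tau z)\,\log\frac{2LD^2}\epsilon\Big).$$

*Proof.* Let $\overline{\mathrm{df}}_y$ denote the quantity (5) for the instance $f_y$. The vector $\sigma z+sz'$ has the law of $\sqrt{\sigma^2+s^2}\,z$. Therefore

$$\mathbb E\,\overline{\mathrm{df}}_{\sigma z}(s)=\frac{2L}{s^2}\Big(\mathbb EV\big(\sqrt{\sigma^2+s^2}\,z\big)-\mathbb EV(\sigma z)\Big)=\frac1{s^2}\int_0^{s^2}\mathrm{df}\big(\sqrt{\sigma^2+t}\big)\,dt. \tag{7}$$

Now apply Theorem 4 and Lemma 3. ∎

With $\sigma=0$, Theorem 5 answers the question of Section 1 for polytopes and strongly convex $g$. Average sparsity under Gaussian perturbations of all sizes gives linear convergence. The ratio $L/\alpha$ belongs to the loss $g$ and does not involve $\mathcal A$.

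In model (2), only the actual noise level matters. This is our main result.

**Theorem 6.** *Consider model (2), with any compact convex $\Omega$ containing $x^\natural$, any $\mathcal A$, and any $\sigma>0$. Write $\mathrm{df}=\mathrm{df}(\sigma)$. Then*

$$\mathbb ET\le800(\ell+1)(2+50\,\mathrm{df}),$$

*and the output has at most $40(2+50\,\mathrm{df})$ atoms in expectation. For every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$T\le800(\ell+1)\big(2+113\,\mathrm{df}+450\log(2/\beta)\big).$$

*If $\Omega$ is a polytope, then $1+\mathrm{df}=\mathbb E\,r(\sigma z)$.*

*Proof.* Let $K_\tau=\mathcal A(\Omega-x^\natural)/\tau$, and define

$$\pi_\tau(z)=\Pi_{K_\tau}(z),\qquad\phi_\tau(z)=\max_{\pi\in K_\tau}\big\{\langle z,\pi\rangle-\tfrac12\|\pi\|^2\big\}.$$

The maximum is attained at $\pi_\tau(z)$. We have $u(\tau z)=\mathcal Ax^\natural+\tau\pi_\tau(z)$, so $\mathrm{df}(\tau)=\mathbb E\langle z,\pi_\tau\rangle$. Since $0\in K_\tau$, the projection satisfies $\langle z-\pi_\tau,\pi_\tau\rangle\ge0$. Consequently

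$$\|\pi_\tau\|^2\le\langle z,\pi_\tau\rangle\le2\phi_\tau\le2\langle z,\pi_\tau\rangle. \tag{8}$$

For $\tau\ge\sigma$ we have $K_\tau\subseteq K_\sigma$, and hence

$$\tfrac12\mathrm{df}(\tau)\le\mathbb E\phi_\tau\le\mathbb E\phi_\sigma\le\mathrm{df}. \tag{9}$$

The two expectation bounds follow from Theorem 4, (7) and (9).

For the tail bound, let $Z$ be the average of $\overline{\mathrm{df}}_{\sigma z}(s_j)$ over $j=0,\dots,\ell$. Lemma 3, applied to $f_{\sigma z}$, shows that $Z$ is an average of $\mathrm{div}\,u(\sigma z+\sqrt t\,z')$ over $j$, $t$ and $z'$. For fixed $t$, this variable has the law of $\mathrm{div}\,\pi_\tau(z)$ with $\tau^2=\sigma^2+t$. Jensen's inequality, Lemma 13 and (9) give

$$\mathbb Ee^{Z/18}\le\sup_{\tau\ge\sigma}\mathbb Ee^{\mathrm{div}\,\pi_\tau/18}\le2e^{\mathrm{df}/4}.$$

By Markov's inequality, $Z\le4.5\,\mathrm{df}+18\log(2/\beta)$ with probability at least $1-\beta$. Theorem 4 gives $T\le800(\ell+1)(2+25Z)$. The last claim is Lemma 3. ∎

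*Remark (Lasso).* A point of an $\ell_1$ ball with $s$ nonzero entries is a convex combination of at most $s+2$ vertices. So for any design and any radius at least $\|x^\natural\|_1$,

$$\mathbb ET=\mathcal O\big((1+\mathbb E\|\hat x\|_0)\log(2D^2/\epsilon)\big).$$

No restricted eigenvalue, incoherence or minimum signal condition is involved. The relevant sparsity is that of the solution $\hat x$, which may exceed that of $x^\natural$.

### 3.3 Limitations of Frank-Wolfe style methods

A *vertex method* is a possibly randomized algorithm that knows the objective and accesses a polytope through an LOO returning vertices. It may query any directions, and it outputs a convex combination of the answers.

The first lower bound holds separately for every polytope, design and ground truth.

**Theorem 7.** *In model (2), let $\Omega$ be a polytope with $N\ge2$ vertices. Let $\tilde x$ be any random point that is almost surely $\sigma^2$-optimal and is a convex combination of a random number $\tilde r$ of vertices. Then*

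$$\mathbb E\tilde r\ge\frac{1+\mathrm{df}}{11\log(2N)} .$$

*Hence, for $\epsilon\le\min(\sigma^2,D^2)$, the expected number of calls of vFW is at most $\mathcal O(\log N\log(2D^2/\epsilon))$ times that of any vertex method that always reaches accuracy $\epsilon$.*

*Proof.* For a set $S$ of vertices, let $P_S$ project onto the span of $\{\mathcal A(v-x^\natural):v\in S\}$. Let $\tilde S$ be the set used by $\tilde x$, and put $\tilde\pi=\mathcal A(\tilde x-x^\natural)/\sigma$. Near-optimality gives

$$\phi_\sigma(z)-1\le\langle z,\tilde\pi\rangle-\tfrac12\|\tilde\pi\|^2\le\tfrac12\|P_{\tilde S}z\|^2 .$$

Set $Y=\max_S\{\|P_Sz\|^2/4-|S|\log(2N)\}$. Since $\mathbb E\exp(\|P_Sz\|^2/4)\le2^{|S|/2}$,

$$\mathbb Ee^Y\le\sum_S(\sqrt2N)^{-|S|}\le e .$$

Thus $\mathbb EY\le1$. By (8), $\mathrm{df}/2-1\le2\log(2N)\,\mathbb E\tilde r+2$. Since $\tilde r\log(2N)\ge1$, the first claim follows. Theorem 6 then gives the second. ∎

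The second lower bound shows that the cost may have to be paid again as the accuracy increases. Its proof is in Appendix C.

**Theorem 8.** *For integers $d,q\ge1$, put*

$$M=64d^2(d+1)^2q^2,\qquad\sigma=\frac1{10d},\qquad\epsilon=M^{-5q-6}.$$

*Take any vertex method that always returns an $\epsilon$-optimal point. There are a polytope $\Omega\subseteq[0,1]^{d+1}$ containing $x^\natural=(\frac12,\dots,\frac12,\sigma)$, and an LOO for it, such that the method makes at least $(d+1)q/200$ expected calls on model (2) with $\mathcal A=I$.*

For these instances $\mathrm{df}\le d+1$, so Theorem 6 gives $\mathcal O(dq\log(2dq))$ calls. The two bounds differ only by the factor $\log(2dq)$.

**Example (Sparsity without noise is not enough).** Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^{2T}$, and consider a deterministic vertex method making $T$ calls. At query $y_t$, choose a unit vector $e_t$ orthogonal to $y_1,\dots,y_t$ and to $e_1,\dots,e_{t-1}$. Return the best of $e_1,\dots,e_t$.

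These answers are valid for $\Omega=\mathrm{conv}(0,e_1,\dots,e_T)$, whose solution is the single vertex $0$. Yet every convex combination of the answers has error at least $1/(2T)$. This variant of the usual simplex example [Jag13, Lan13] shows that Theorem 5 cannot be stated in terms of $r(0)$ alone.

## 4 Conclusion and discussion

For Gaussian least squares with a feasible ground truth, the degrees of freedom of the estimator bound the expected number of linear optimizations per digit. On a polytope, this quantity is the expected sparsity of the solution, less one. Of the two subproblems strengthened in [DFU20], only the direction search needs to change to obtain this bound.

**Related work and comparison.** The closest works are [DFU20] and Garber's analyses [Gar20, Gar25]. They obtain rates in terms of sparsity under complementarity conditions, with an initial phase polynomial in the inverse gap. Results without a gap hold for special sets, such as structured polytopes [GM16] and the spectrahedron [Gar26], and depend on a growth constant. Statistical analyses of gradient methods use restricted strong convexity of the design [ANW12]. Theorem 6 uses none of these quantities, but it assumes a noise model.

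Rademacher and Shu [RS20] perturb the polytope and show that its condition numbers can remain exponentially bad. Harks and Prochno [HP26] study the smoothed complexity of FW dynamics for variational inequalities. In our upper bounds the set is fixed and arbitrary, and the noise level enters only through the degrees of freedom.

The algorithm borrows from cutting plane methods, whose usual cost per digit scales with the ambient dimension. Log-determinant potentials appear in [TKE88, Vai96], and deletion by scores is due to Vaidya [Vai96]. A ridge term appears in [LSW15] and [OG26], and the latter also charges the potential for each stored constraint. Our main new step is Lemma 12, which bounds the total score by the response of the problem to noise. It projects a Gaussian vector onto a symmetric convex set, as in Rothvoss's discrepancy algorithm [Rot17].

Lemma 13 is related to the concentration of conic intrinsic volumes [ALMT14]. Theorem 8 combines nested constructions [NY83] with an isolation argument [MVV87]. Random offsets serve a similar purpose in [OG26].

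**Future work.** The constants are not optimized, and we have not tested vFW numerically. Theorem 6 does not cover non-Gaussian noise. For an infeasible ground truth, only Theorems 4 and 5 apply. On curved sets, $\mathrm{df}$ can greatly exceed the number of atoms in the solution, so we make no claim of instancewise optimality there.

## References

- [ALMT14] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
- [ANW12] A. Agarwal, S. Negahban, M. Wainwright. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*, 2012.
- [CP15] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- [DFU20] L. Ding, J. Fan, M. Udell. $k$FW: A Frank-Wolfe style algorithm with stronger subproblem oracles. arXiv:2006.16142.
- [FW56] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Res. Logist. Quart.*, 1956.
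- [Gar20] D. Garber. Revisiting Frank-Wolfe for polytopes: strict complementarity and sparsity. *NeurIPS*, 2020.
- [Gar25] D. Garber. Accelerated Frank-Wolfe algorithms: complementarity conditions and sparsity. arXiv:2511.02821.
- [Gar26] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.
- [GM16] D. Garber, O. Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. *NeurIPS*, 2016.
- [HP26] T. Harks, J. Prochno. High-dimensional geometry and smoothed complexity of Frank–Wolfe dynamics. arXiv:2612.49211.
- [Jag13] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- [Kat09] K. Kato. On the degrees of freedom in shrinkage estimation. *J. Multivariate Anal.*, 2009.
- [Lan13] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.
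- [LJJ15] S. Lacoste-Julien, M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. *NeurIPS*, 2015.
- [LSW15] Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.
- [MVV87] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- [MW00] M. Meyer, M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.
- [NY83] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- [OG26] M. Obozov, A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288.
- [Rot17] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 2017.
- [RS20] L. Rademacher, C. Shu. The smoothed complexity of Frank-Wolfe methods via conditioning of random matrices and polytopes. arXiv:2009.12685.
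- [Šid67] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
- [Ste81] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.
- [Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.
- [TKE88] S. Tarasov, L. Khachiyan, I. Erlikh. The method of inscribed ellipsoids. *Soviet Math. Dokl.*, 1988.
- [Tod76] M. Todd. *The Computation of Fixed Points and Applications*. Springer, 1976.
- [Vai96] P. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.*, 1996.

## A Lemmas for Theorem 4

### A.1 Properties of the volume

If $w_i>0$, then $a_ia_i^\top+J\succ0$. So the objective in (3) tends to infinity as $H$ becomes unbounded or singular. A minimizer $H$ therefore exists, and its stationarity condition is the matrix identity in (4).

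Put $\hat a_i=H^{1/2}a_i/\nu_i$ and $\hat J=H^{1/2}JH^{1/2}$. The $\hat a_i$ are unit vectors, and

$$\hat J+\sum_ip_i\hat a_i\hat a_i^\top=I,\qquad\rho=n+1-\mathrm{tr}\,\hat J. \tag{10}$$

**Lemma 9.** *For nonzero $w'\ge0$, let $X=\sum_i(w_i'-w_i)\nu_i\hat a_i\hat a_i^\top$. Then*

$$\log\det(I+X)\le G_\mu(w')-G_\mu(w)\le\mathrm{tr}\,X .$$

*The minimizer $H$ is unique, and $\partial_iG_\mu(w)=\nu_i$.*

*Proof.* For the upper bound, use $H$ in the definition of $G_\mu(w')$.

For the lower bound, write any competitor as $H^{1/2}S^2H^{1/2}$ with $S\succ0$. We have $\|S\hat a_i\|\ge\hat a_i^\top S\hat a_i$ and $S^2\succeq2S-I$. Also $I+X=\hat J+\sum_iw_i'\nu_i\hat a_i\hat a_i^\top\succ0$. So the expression in braces in (3), with weights $w'$, is at least

$$\mathrm{tr}(S(I+X))-\log\det S-\tfrac12\mathrm{tr}\,\hat J-\tfrac12\log\det H .$$

The first two terms sum to at least $n+1+\log\det(I+X)$, with equality only at $S=(I+X)^{-1}$. By (10), the minimum for $w$ equals $n+1-\frac12\mathrm{tr}\,\hat J-\frac12\log\det H$. This proves the lower bound.

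Taking $w'=w$ gives uniqueness. The two bounds agree to first order, which gives the derivative. ∎

**Lemma 10.** *Let $w\in\Delta^m$, and let $\rho$ be its total score at scale $\mu$. Then:*

1. $1\le\rho\le1+\sqrt{LD^2/\mu}$.
2. $0\le G_\mu(w)-G_{4\mu}(w)\le\rho$.
3. $G_{LD^2}(w)\le1/2$*, and $G_\mu(w)=0$ if $m=1$.*

*Proof.* Translating all the $\mathcal Av_i$ multiplies the $a_i$ by a matrix $U$ with $\det U=1$ and $UJU^\top=J$. This changes neither $G_\mu$ nor the $\nu_i$.

(1) The matrix $\hat J\preceq I$ has rank $n$, so $\rho\ge1$. Translate so that $\sum_i(w_i/\nu_i)\mathcal Av_i=0$. Then $\|\mathcal Av_i\|\le D$, and $H^{-1}$ is block diagonal. Its first entry is $\sum_iw_i/\nu_i\ge1/\rho$, and its other block is at least $I$. Hence $\rho^2\le\max_i\nu_i^2\le\rho+LD^2/\mu$, which gives the claim.

(2) Conjugating $H$ by $\mathrm{diag}(2,I_n)$ in (3) shows that $G_\mu(w)=G_{4\mu}(2w)-\log2$ for all nonzero $w\ge0$. The eigenvalues $\lambda_i$ of $I-\hat J$ lie in $[0,1]$ and sum to $\rho$. For $t>0$, Lemma 9 gives

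$$G_\mu(tw)-G_\mu(w)\ge\sum_i\log(1-\lambda_i+t\lambda_i)\ge\rho\log t .$$

Apply this at scale $4\mu$ with $t=2$, and at scale $\mu$ with $t=1/2$.

(3) Translate so that $\mathcal Av_1=0$, and take $H=I$. This gives $G_{LD^2}(w)\le\sqrt2-1$. If $m=1$, then (4) forces $H=I$, and the value is $0$. ∎

### A.2 Insertions and deletions

**Lemma 11.** *Let $w$ be centered at scale $\mu_j$. Append a point $v\in\Omega$ with $\langle\nabla f(x_w),x_w-v\rangle\ge\mu_j\rho$, or delete an atom with score below $1/20$. After the next search, $\Phi_j$ has decreased by at least $1/100$.*

*Proof.* Write $\mu=\mu_j$. Take $v\in\Omega$, $a=a(v)$ and $t\in\mathbb R$, and suppose that $\eta=t\|a\|_H$ satisfies $|\eta|\le1/9$. Define

$$\xi_i=-t\,a_i^\top Ha/\nu_i ,$$

so that $|\xi_i|\le|\eta|$. Form $w'$ by replacing each $w_i$ with $w_i(1+\xi_i)$ and then adding weight $t$ to $v$. In both cases below, $w'\ge0$. By (4),

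$$\sum_iw_i\xi_ia_i+ta=tJHa,\qquad\sum_ip_i\xi_i^2+t^2\|JHa\|^2=\eta^2 .$$

The first coordinate of $JHa$ vanishes, so $w'$ has total mass one. The other coordinates give $L\|\mathcal A(x_{w'}-x_w)\|^2\le\mu\eta^2$.

The matrix of Lemma 9 is $X=\sum_ip_i\xi_i\hat a_i\hat a_i^\top+\eta\hat a\hat a^\top$, where $\hat a$ is a unit vector. By (10),

$$\Big\|\sum_ip_i\xi_i\hat a_i\hat a_i^\top\Big\|_F^2\le\sum_ip_i\xi_i^2\sum_kp_k\langle\hat a_i,\hat a_k\rangle^2\le\eta^2 .$$

Thus $\|X\|_F\le2|\eta|<1/2$, and $\log\det(I+X)\ge\mathrm{tr}\,X-4\eta^2$. Smoothness of $g$ and Lemma 9 now give

$$\Psi_\mu(w')-\Psi_\mu(w)\le\sum_iw_i\xi_iR(v_i)+tR(v)+\tfrac92\eta^2. \tag{11}$$

Since $\sum_iw_iR(v_i)=0$ and $R(v_i)\ge-\theta$, we also have $\sum_iw_i|R(v_i)|\le2\theta$.

*Insertion.* Here $R(v)\le-\|a\|_H$. Choose $\eta=1/9$. The right side of (11) is at most $2\theta/9-1/18$. The new atom adds $1/30$ to the potential, and the search adds at most $\theta$. The total is below $-1/100$.

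*Deletion.* To delete $v_k$, take $v=v_k$ and $\eta=-p_k/(1-p_k)$, so $|\eta|\le1/19$. Then $\xi_k=-\eta$, and the new weight of $v_k$ is $w_k(1-\eta)+\eta/\nu_k=0$. Each weight $w_i$ changes by at most $w_i$, so the linear terms in (11) sum to at most $2\theta$. The potential changes by at most

$$2\theta+\frac9{722}-\frac1{30}+\theta<-\frac1{100}.\qquad∎$$

### A.3 The total score and degrees of freedom

**Lemma 12.** *Let a mixture be trimmed at scale $\mu$, and let $h=f(x_w)-f_\star$. Then*

$$\rho\le2+25\,\overline{\mathrm{df}}\big(10\sqrt{L\mu}\big)+\frac h{2\mu}.$$

*Proof.* We construct a feasible point that is correlated with $z$.

Let $\zeta_i\in\mathbb R^n$ consist of the last $n$ coordinates of $Ha_i/\nu_i$. Since $J\preceq H^{-1}$, we have $\|\zeta_i\|\le1$. Let $B=I_n-H_{22}$, where $H_{22}$ is the lower right $n\times n$ block of $H$. The eigenvalues of $H_{22}$ are the nonzero eigenvalues of $\hat J$. By (10) and (4),

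$$0\preceq B\preceq I,\qquad\mathrm{tr}\,B=\rho-1,\qquad\sum_iw_i\langle\zeta_i,y\rangle a_i=(0,By)\quad\text{for all }y\in\mathbb R^n. \tag{12}$$

Let $C=\{y:|\langle\zeta_i,y\rangle|\le3\text{ for all }i\}$. Šidák's inequality [Šid67] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Each slab here has measure at least $0.9973\ge e^{-1/360}$, and $m\le20\rho$. So $\mathbb P(z\in C)\ge e^{-\rho/18}$.

Talagrand's inequality [Tal96] states that the squared 2-Wasserstein distance from a probability measure to the standard Gaussian is at most twice their relative entropy. Apply it to the Gaussian conditioned on $C$. This gives

$$\mathbb E\|z-\Pi_Cz\|^2\le2\log\frac1{\mathbb P(z\in C)}\le\frac\rho9 .$$

Put $y=\Pi_C(z)/3$. Since $\mathbb E\|Bz\|^2\le\rho$, the Cauchy–Schwarz and triangle inequalities yield

$$\mathbb E\langle z,By\rangle\ge\frac13\Big(\rho-1-\frac\rho3\Big),\qquad\mathbb E\|By\|^2\le\frac19\Big(\sqrt\rho+\frac{\sqrt\rho}3\Big)^2=\frac{16\rho}{81}.$$

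The weights $w_i(1+\langle\zeta_i,y\rangle)$ are nonnegative, and by (12) they sum to one. Their mean $x(z)$ lies in $\Omega$ and satisfies $\mathcal A(x(z)-x_w)=\sqrt{\mu/L}\,By$.

Because $C$ is symmetric, $y$ is an odd function of $z$. Hence $\mathbb Ex(z)=x_w$, and smoothness gives

$$\mathbb Ef(x(z))\le f(x_w)+\frac{8\mu\rho}{81}.$$

Let $s=10\sqrt{L\mu}$. We have $V(sz)\ge s\langle z,\mathcal Ax(z)\rangle-f(x(z))$ and $V(0)=-f_\star$. By (5),

$$50\mu\,\overline{\mathrm{df}}(s)=\mathbb EV(sz)-V(0)\ge10\mu\Big(\frac{2\rho}9-\frac13\Big)-h-\frac{8\mu\rho}{81}\ge2\mu\rho-4\mu-h .$$

Divide by $2\mu$. ∎

## B Lemmas for Theorems 5 and 6

*Proof of Lemma 3.* Strong convexity makes $u$ well defined everywhere and $1/\alpha$-Lipschitz. Gaussian integration by parts gives the divergence formula.

Let $\Omega$ be a polytope, and fix a set $S$ of vertices. The derivative of a Lipschitz map vanishes almost everywhere on a level set. Apply this to the component of $u$ orthogonal to $\mathrm{aff}(\mathcal AS)$. It follows that $\nabla u$ has rank at most $|S|-1$ almost everywhere on $\{y:u(y)\in\mathrm{aff}(\mathcal AS)\}$. There are finitely many sets $S$, so $\mathrm{div}\,u\le(r-1)/\alpha$ almost everywhere.

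In model (2), $u(y)$ is the projection of $\mathcal Ax^\natural+y$ onto $\mathcal A\Omega$. Near almost every $y$, it agrees with the projection onto the affine hull of a face $F$ containing $u(y)$. There $\mathrm{div}\,u=\dim F$. Every vertex of $F$ is the image of a vertex of $\Omega$, so Carathéodory's theorem gives $r\le1+\dim F$. This proves equality. ∎

**Lemma 13.** *Let $K$ be a compact convex set containing $0$. Put $\pi=\Pi_K(z)$ and $\phi=\langle z,\pi\rangle-\frac12\|\pi\|^2$. Then*

$$\mathbb Ee^{\mathrm{div}\,\pi/18}\le2e^{\mathbb E\phi/4}.$$

*Proof.* Let $t=\sqrt{5/4}$. The map $z\mapsto z+(t-1)\pi(z)$ is a bi-Lipschitz bijection of $\mathbb R^n$. Almost everywhere, $\nabla\pi$ is symmetric with eigenvalues in $[0,1]$. So the Jacobian determinant of the map is at least $t^{\mathrm{div}\,\pi}$.

By (8), the map increases $\|z\|^2/2$ by at most $(t^2-1)\phi=\phi/4$. A change of variables therefore gives $\mathbb E[t^{\mathrm{div}\,\pi}e^{-\phi/4}]\le1$. Since $\frac12\log t\ge1/18$, the Cauchy–Schwarz inequality yields

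$$\mathbb Ee^{\mathrm{div}\,\pi/18}\le\big(\mathbb Ee^{\phi/4}\big)^{1/2}.$$

Next, $\|\nabla\phi\|^2=\|\pi\|^2\le2\phi$, so $Y=\sqrt{2\phi}$ is $1$-Lipschitz. Gaussian concentration gives $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/2}$ for all $\lambda$. Averaging over $\lambda\sim N(0,1/2)$ gives $\mathbb Ee^{(Y-\mathbb EY)^2/4}\le\sqrt2$.

Finally, $\phi\le(\mathbb EY)^2+(Y-\mathbb EY)^2$ and $(\mathbb EY)^2\le2\mathbb E\phi$. Hence $\mathbb Ee^{\phi/4}\le\sqrt2\,e^{\mathbb E\phi/2}$, which proves the claim. ∎

## C Proof of Theorem 8

We construct a random polytope, independent of $z$, and bound the expected number of calls over both. Some realization of the polytope then satisfies the claim. Points of $\mathbb R^{d+1}$ are written $(u,t)$, and $b=(b',b'')$.

### C.1 The polytope

Let $\Lambda$ consist of the linear forms $u_i$ and $u_i-u_k$ for $i<k$, so $|\Lambda|\le d^2$. For $1\le j\le q$, the hyperplanes $M^j\lambda(u)\in\mathbb Z$ with $\lambda\in\Lambda$ cut $[0,1]^d$ into the Freudenthal triangulation $\mathcal T_j$. We use its standard properties [Tod76]:

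- $\mathcal T_{j+1}$ refines $\mathcal T_j$.
- On a simplex of $\mathcal T_j$, each $M^j\lambda$ varies by at most $1$. Each barycentric coordinate is $\pm M^j\lambda$ plus an integer, for some $\lambda\in\Lambda$.
- If two simplices share a facet, their two remaining vertices have the same sum as two vertices of that facet, possibly equal.

For a vertex $v$ of $\mathcal T_j$, let $\chi_{j,v}$ be affine on each simplex, equal to $1$ at $v$, and equal to $0$ at all other vertices. Define

$$Q_j(u)=\sum_{\lambda\in\Lambda}\ \sum_{k=-M^j}^{M^j}|M^j\lambda(u)-k| .$$

Then

$$Q_j+\sum_v\omega_v\chi_{j,v}\ \text{ is convex whenever all }\omega_v\text{ lie in one interval of length }1. \tag{13}$$

It suffices to check this across each shared facet. The condition is that the values at the two remaining vertices sum to at least the values at the corresponding two vertices of the facet. The term of $Q_j$ that vanishes on the facet contributes $2$ to this difference. The other terms of $Q_j$ contribute at least $0$, and the $\omega_v$ contribute at least $-2$.

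Draw independent variables $X_{j,v}$ uniformly from $[0,1/2]$. Put

$$W_j=\sum_vX_{j,v}\chi_{j,v},\qquad\beta_j=M^{-2q-4-3j},\qquad\Theta=\sum_{j=1}^q\beta_j(Q_j+W_j).$$

The function $\Theta$ is convex. Since $0\le Q_j+W_j\le7d^2M^{2j}$, we have $0\le\Theta\le\beta_0\le\sigma$. Let

$$\Omega=\{(u,t):u\in[0,1]^d,\ \Theta(u)\le t\le1\}.$$

This polytope contains $x^\natural$.

For a query $(y,y_0)$ with $y_0\le0$, the oracle returns an optimal top corner $(u,1)$, chosen by a fixed rule. For $y_0>0$, it returns $(u,\Theta(u))$, where $u$ is the lexicographically first minimizer of $\psi=\Theta+\langle y,\cdot\rangle/y_0$ on the cube.

### C.2 A good event for the noise

Let $\mathcal E$ be the event that the following three conditions hold:

- $b'\in[1/4,3/4]^d$.
- Every $M^j\lambda(b')$, for $1\le j\le q$ and $\lambda\in\Lambda$, is at distance at least $2/M$ from $\mathbb Z$.
- $-1\le b''\le-\sigma$.

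The first fails with probability at most $0.16$, by Chebyshev's inequality.

Each $M^j\lambda(b')$ is Gaussian with variance at least $1$, so its density modulo $1$ is at most $3/2$. The second condition thus fails with probability at most $6qd^2/M\le0.03$.

The third is independent of the first two and has probability at least $0.02$. Hence $\mathbb P(\mathcal E)\ge1/100$.

Fix $z\in\mathcal E$ and the random bits of the method. Let $S_j\in\mathcal T_j$ contain $b'$. Its barycentric coordinates are at least $2/M$ at $b'$ and vary by at most $1/M$ on $S_{j+1}$. So $S_{j+1}$ lies in the interior of $S_j$.

Call $(j,v)$ a *target* if $v$ is a vertex of $S_j$. There are $n_0=(d+1)q$ targets. Their points $v$ are distinct, and none is a corner of the cube. An answer $(u,t)$ *touches* the target if $\chi_{j,v}(u)>0$. Top corners touch no target.

### C.3 Every target must be touched

Let $(\tilde u,\tilde t)$ be the output. Comparing it with the feasible point $(b',\Theta(b'))$ gives

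$$\|\tilde u-b'\|^2\le3\beta_0+2\epsilon\le5M^{-2q-4}.$$

Each barycentric coordinate of $S_j$ is $\sqrt2M^j$-Lipschitz. Therefore $\chi_{j,v}(\tilde u)\ge1/M$ for every target.

Suppose no answer touches $(j,v)$. All answers then lie in the epigraph of $\Theta+\frac12\beta_j\chi_{j,v}$, which is convex by (13). Hence $\tilde t\ge\Theta(\tilde u)+\beta_j/(2M)$. Lowering $\tilde t$ to $\Theta(\tilde u)$ decreases the objective by at least $\sigma\beta_q/(2M)>\epsilon$. This is a contradiction.

### C.4 Targets are touched one at a time

Fix a target $(j,v)$, and condition on all the random heights except $X=X_{j,v}$. Write $\chi=\chi_{j,v}$. For a fixed query with $y_0>0$, the oracle minimizes

$$\psi^X=\psi^{1/2}-(\tfrac12-X)\beta_j\chi .$$

Suppose the first minimizer of $\psi^X$ has $\chi=0$. Then it also minimizes $\psi^{1/2}$, and every minimizer of $\psi^{1/2}$ minimizes $\psi^X$. So the answer is the same as for $X=1/2$. Consequently, up to and including the first call that touches the target, the queries coincide with those of the run with $X=1/2$. That run does not depend on $X$.

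Fix one query of that run. Suppose that $\psi^X$ has a minimizer $u\ne v$ with $\chi(u)>0$. Inside a simplex of $\mathcal T_j$ containing $u$, extend the segment from $v$ through $u$ to a point $u'$ with $\chi(u')=0$. Parametrize $[v,u']$ by $[0,1]$.

The levels up to $j$ are affine on this segment. At level $j+i$, each form $\lambda$ gives $Q_{j+i}$ at most $M^i$ kinks, each of size at most $2M^i$. Since $Q_{j+i}-W_{j+i}$ is convex by (13), the slope of $Q_{j+i}+W_{j+i}$ increases by at most $4d^2M^{2i}$. So the slope of $\psi^X$ increases in total by at most

$$\sum_{i\ge1}4d^2M^{2i}\beta_{j+i}\le\frac{8d^2\beta_j}M=:\kappa .$$

The convex function $\psi^X$ has a minimum in the interior of the segment. Thus both $\psi^X(v)$ and $\psi^X(u')$ are within $\kappa$ of $\min\psi^X$.

The number $m_0=\min_{\{\chi=0\}}\psi^X$ does not depend on $X$, and it lies between $\min\psi^X$ and $\psi^X(u')$. Hence $|\psi^X(v)-m_0|\le\kappa$. Since $\psi^X(v)$ equals a constant plus $\beta_jX$, this has probability at most $32d^2/M$.

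Take a union bound over the $n_0$ targets and the first $n_0$ calls. With probability at least $1-32d^2n_0^2/M=1/2$, every target $(j,v)$ touched during these calls is first touched by an answer with $u=v$.

The points $v$ are distinct, and all targets must be touched. On this event, the method therefore makes at least $n_0$ calls. Multiplying by $\mathbb P(\mathcal E)\ge1/100$ gives at least $(d+1)q/200$ expected calls. ∎
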